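# Near-Optimal Ultrametric Fitting in Near-Linear Time Through Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical way to judge a dendrogram is to sum, over all pairs of points, the squared or absolute difference between their distance in the tree and in the data. Finding the ultrametric that minimizes this $\ell_p$ error is NP-hard, and the known approximation algorithms work on the whole distance matrix. For Euclidean data, Cohen-Addad et al. (2021a) used coresets to fit ultrametrics in subquadratic time, but their objective only sees the worst pair.

We show that the $\ell_p$ error can be minimized within a factor $1+\varepsilon$ in near-linear time, for every fixed $p\ge1$ and in every fixed dimension. To our knowledge, no approximation scheme was known even in the plane. The result rests on a coreset theorem that also applies in high dimension: the instance reduces, with loss $1+\varepsilon$, to a small weighted sample. The sample has polylogarithmic size in fixed dimension, and size $n^{o(1)}$ for $n$ points of polynomial spread in dimension $n^{o(1)}$.

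## 1. Introduction

A dendrogram summarizes a dataset at all scales at once. The height at which two points merge defines an *ultrametric*, that is, a distance $U$ satisfying $U(x,y)\le\max(U(x,z),U(z,y))$. The summary is faithful when $U$ is close to the distance $D$ of the data. The linkage heuristics used in practice take quadratic time in general, which motivates the search for algorithms that are both faster and provably close to the best fit.

So far this search has concentrated on the maximum distortion. That objective can be optimized exactly in about quadratic time (Farach et al., 1995), and approximately in subquadratic time on Euclidean inputs (Cohen-Addad et al., 2020; 2021a; Bathie & Lagarde, 2025). It is determined by a single pair, however, and one chain of outliers is enough to make it large.

In this paper we consider the objective of numerical taxonomy (Cavalli-Sforza & Edwards, 1967):
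$$\operatorname{cost}(U)=\sum_{x,y}|D(x,y)-U(x,y)|^p .$$
We call its minimization $\mathrm{FIT}_p$. The case $p=2$ is least squares, and $p=1$ is total error. On general inputs both are NP-hard, and $\mathrm{FIT}_1$ is APX-hard (see Cohen-Addad et al., 2021b).

The standard geometric tools do not apply directly. On well-clustered data the optimum is tiny compared with $\sum D(x,y)^p$. Changing the distances by a factor $1+\varepsilon$, as spanners and random projections do, can then change it arbitrarily. A uniform sample can miss the few points that carry all of the error.

### 1.1. Our Results

Let $X$ consist of $n$ points of $\mathbb R^d$, and let $\Lambda$ be an upper bound on the spread, the ratio of the largest to the smallest nonzero distance. Our bounds depend on the geometry through one parameter,
$$\kappa=\min\Big\{2^{O(d)},\ (d+1)^{O(\log(2+\log_{d+1}\Lambda))}\Big\}.$$
Throughout, $p\ge1$ is fixed, and hidden constants depend only on $p$.

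**Theorem 1.** *For any $\varepsilon\in(0,1/2]$, there is an algorithm that, with high probability, computes a $(1+\varepsilon)$-approximation for Euclidean instances of $\mathrm{FIT}_p$ in time*
$$nd\cdot\Big(\frac{\kappa\log n}{\varepsilon}\Big)^{O(1)}+2^{(\kappa/\varepsilon)^{O(1)}}.$$

For fixed $d$ and $\varepsilon$ this is $n\operatorname{polylog}n$, whatever the spread. When $\Lambda=d^{O(1)}$, as for features of bounded precision, we have $\kappa=d^{O(1)}$. The time then stays near-linear up to dimension $(\log n)^{\Omega(1)}$.

The first step of the algorithm is a reduction to a small instance. In a weighted instance, the error of a pair is multiplied by the weights of its two points.

**Theorem 2.** *In time $nd\,(\kappa\log n/\varepsilon)^{O(1)}$ one can compute a weighted multiset $S$ of $(\kappa\log n/\varepsilon)^{O(1)}$ points of $X$ such that, with high probability:*

1. $\mathrm{OPT}(S)\le(1+\varepsilon)\,\mathrm{OPT}(X)$;
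2. *every ultrametric $U$ on $S$ can be turned, within the same time bound and with high probability, into an ultrametric on $X$ of cost at most $(1+\varepsilon)\operatorname{cost}_S(U)$.*

No exponential term appears here, so the theorem is useful in much higher dimension.

**Corollary 1.** *Any polynomial-time $c$-approximation for weighted $\mathrm{FIT}_p$ yields a $(1+\varepsilon)c$-approximation for Euclidean instances in time $nd\,(\kappa\log n/\varepsilon)^{O(1)}$. In particular, $\mathrm{FIT}_1$ has a constant-factor approximation in time $n^{1+o(1)}$ when $d=n^{o(1)}$ and $\Lambda=n^{O(1)}$.*

Both theorems also hold for the Hamming distance on $\{0,1\}^d$, with $\kappa=2d$, and for every norm on $\mathbb R^d$, with $\kappa$ depending only on $d$.

For $p=1$, the time in Theorem 1 cannot be made polynomial in $d$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, adding a large constant to all distances of an arbitrary instance on $d+1$ points gives an equivalent instance that is a nearly regular simplex of $\mathbb R^d$. Our contribution is theoretical: the exponents are large, and we report no experiments.

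### 1.2. Related Work

For general inputs, Ailon & Charikar (2011) approximate the cost within $O(\log n\log\log n)$. For $p=1$, Cohen-Addad et al. (2021b) obtained a constant factor, later reduced by An et al. (2025). These algorithms solve linear programs with variables for every pair. The streaming algorithms of Carmel et al. (2025) save space, but still read every distance. For the maximum distortion, Bathie & Lagarde (2025) reach a factor $c$ in time $\tilde O(n^{1+1/c})$, and they point out that the algorithms for the $\ell_p$ error do not scale.

The closest approximation scheme we know of is due to Karpinski & Schudy (2009). It requires a fixed number of clusters, whereas we compete with all ultrametrics.

Several of our tools are borrowed:

- Peeling off dense balls and sampling uniformly from the pieces follows work on $k$-median (Mettu & Plaxton, 2004; Chen, 2009). The importance sampling is that of Langberg & Schulman (2010).
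- Replacing a solution in stages by greedy responses to samples comes from dense constraint satisfaction (Goldreich et al., 1998; Mathieu & Schudy, 2008). Fernandez de la Vega & Kenyon (2001) showed that metric instances of Max-Cut can be treated as dense ones.
- Lemma 1(a) is a robust form of the fact that at most $d+1$ distinct points of $\mathbb R^d$ form an ultrametric (Lemin, 1985).

Theorem 2 preserves the optimum and lets solutions be lifted, in the manner of a lossy kernel (Lokshtanov et al., 2017). It does not claim that the sample preserves the cost of every ultrametric on $X$.

### 1.3. Technical Overview

A large, well-separated Euclidean point set is far from every ultrametric. Together with Turán's theorem, this splits $X$ into $O(\kappa\log n)$ groups of geometrically decreasing sizes, whose diameters are paid for by the optimum. We also obtain a crude ultrametric whose error on *each* pair is controlled by the sizes of the two groups (Section 3). The coreset is a uniform sample of each group.

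Next, we show that any solution can be rewritten, at almost no cost, in a form with a short description. There is a tree on a few landmarks, and each point chooses where to hang from it by consulting a few witnesses (Section 4). There are few such descriptions, so one that works on the sample also works on $X$. This proves Theorem 2 (Section 5).

Exhaustive search on the coreset would only give quasi-polynomial time. However, the witnesses of a group come from groups of comparable size, and distances between much larger groups can be read off the input. A dynamic program can therefore guess the descriptions a few groups at a time (Section 6).

## 2. Preliminaries

### 2.1. Ultrametric fitting

Point sets may have repetitions, and ultrametrics may vanish on distinct points. For a set $S$ with weights $w$, let
$$\operatorname{cost}_S(U)=\sum_{x,y\in S}w_xw_y\,|D(x,y)-U(x,y)|^p,$$
where the sum is over ordered pairs, and let $\mathrm{OPT}(S)$ be its minimum. The input $X$ has unit weights. We write $\mathrm{OPT}=\mathrm{OPT}(X)$ and fix an optimal ultrametric $U^*$ on $X$.

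We count operations on real numbers, and a distance costs $O(d)$. Set $Q=\kappa\log n/\varepsilon$. We assume that $\varepsilon$ is below a small constant and prove guarantees of the form $1+O(\varepsilon)$, which suffices after rescaling.

Applying a nondecreasing function that fixes $0$ to an ultrametric gives an ultrametric. If $t$ is a $U$-nearest point to $x$ in a set $T$, then
$$U(x,t')=\max\big(U(x,t),U(t,t')\big)\qquad\text{for all }t'\in T.\tag{1}$$
We also use the elementary inequality
$$|a^p-b^p|\le\delta\, b^p+O(\delta^{1-p})\,|a-b|^p\qquad(a,b\ge0,\ 0<\delta\le1).\tag{2}$$

### 2.2. Positions in a tree

A *position* over an ultrametric space $(T,U)$ is a pair $(t,h)$ consisting of a *base* $t\in T$ and a *height* $h\ge0$. Put
$$H\big((t,h),(t',h')\big)=\max\big(h,h',U(t,t')\big).$$
This function satisfies the ultrametric inequality. Assigning a position to each point of $X$ therefore defines an ultrametric on $X$, in which distinct points are at the $H$-distance of their positions. Its dendrogram is obtained in near-linear time as a Cartesian tree, as in Cohen-Addad et al. (2021a).

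A *placed point* is a pair $\alpha=(x,a)$ of a point and a position. The error between $\alpha$ and $\beta=(y,b)$ is $e(\alpha,\beta)=|D(x,y)-H(a,b)|$. We identify $z\in T$ with the position $(z,0)$, and with the point $z$ placed there. The triangle inequalities for $D$ and $H$ give
$$|e(\alpha,\beta)-e(\alpha,z)|\le D(y,z)+H(b,z)\le e(\beta,z)+2D(y,z).\tag{3}$$

### 2.3. Frustrated metrics

The following property is the only geometry we use. Call a metric *$\kappa$-frustrated*, for an integer $\kappa\geq 1$, if for any $\kappa+1$ points at pairwise distance at least $r>0$, every ultrametric on them has $|D-U|\ge r/\kappa$ on some pair.

**Lemma 1.**

*(a) A Euclidean set in $\mathbb R^d$ of spread at most $\Lambda$ is $\kappa$-frustrated for $\kappa=18(d+1)^2+\min\{2^d,(d+1)^J\}$, where $J=\lceil\log_2(1+\log_{d+1}4\Lambda)\rceil$.*

*(b) The Hamming cube $\{0,1\}^d$ is $2d$-frustrated.*

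*(c) Every $d$-dimensional normed space is $2^{9^d}$-frustrated.*

*Proof.* Take distinct points with minimum distance $r$ and an ultrametric $U$ with $\eta:=\max|D-U|<r/\kappa$. We show that there are at most $\kappa$ points.

(a) On distinct points we have $U\ge r/2\geq\eta$, so $|D^2-U^2|\le3\eta U$.

Represent $U$ by a binary tree. If there are more than $2^d$ points, some leaf $x$ has depth at least $d+1$. Pick $y_1,\dots,y_{d+1}$ in distinct subtrees hanging from its root path, and put $u_i=U(x,y_i)$. Then $U(y_i,y_j)=\max(u_i,u_j)$ for $i\ne j$. By the law of cosines, twice the Gram matrix of the vectors $(y_i-x)/u_i$ equals $I+P+E$, where
$$P_{ij}=\frac{\min(u_i^2,u_j^2)}{u_iu_j},\qquad |E_{ij}|\le\frac{9\eta}{\min(u_i,u_j)}<\frac1{d+1}.$$
The matrix $P$ is positive semidefinite and $\|E\|<1$. So these $d+1$ vectors are independent, which is impossible.

For the second bound, suppose that $d+2$ of the points have all their $U$-distances in $[h,h']$. Take an affine dependence $c$ among them with $\|c\|_2=1$. Then $\sum c_i=0$ and $\sum c_ic_jD_{ij}^2=0$. For each $t\geq0$, the sum of $c_ic_j$ over the pairs with $U_{ij}^2>t$ equals $-\sum_Y(\sum_{i\in Y}c_i)^2$, where $Y$ ranges over the classes of the relation $U^2\le t$. This is never positive, and it equals $-1$ for $t<h^2$. Integrating over $t$ gives $\sum c_ic_jU_{ij}^2\le-h^2$. Hence
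$$h^2\le3(d+1)\eta h'<\frac{r}{2(d+1)}\,h'.$$
Put $h_i=\frac r2(d+1)^{2^i-1}$. The inequality fails for $[h,h']=[h_i,h_{i+1}]$, so each class of $U<h_{i+1}$ contains at most $d+1$ classes of $U<h_i$. The classes for $h_0$ are singletons, and there is only one class for $h_J\ge2\Lambda r$. Thus there are at most $(d+1)^J$ points.

(b) Here $\eta<1/2$, so rounding $U$ to the nearest integer shows that $D$ is an ultrametric on these points. It is also a squared Euclidean distance. With $d+2$ points, the preceding computation gives $0=\sum c_ic_jD_{ij}\le-1$, a contradiction.

(c) Split the unit sphere into at most $9^d$ parts of diameter at most $1/2$. Order the points, and color each pair $x<y$ by the part containing the direction of $y-x$. If there are more than $2^{9^d}$ points, two of them, $y<z$, have the same set of colors on pairs with earlier points. So some $x<y$ gives $(x,y)$ the color of $(y,z)$. Then $D(x,z)\ge\max(D(x,y),D(y,z))+r/2$, which forces $\eta\ge r/4$. □

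From now on $X$ is any $\kappa$-frustrated input.

## 3. Splitting the input into groups

Set $N_1=n$, $n_j=\lceil N_j/(8\kappa)\rceil$ and $N_{j+1}=N_j-n_j$, and let $k$ be the last index with $N_k>0$. Then $n_1\ge\dots\ge n_k$, and
$$N_j=\sum_{i\ge j}n_i\le8\kappa\, n_j,\qquad N_{j+1}\le\Big(1-\frac1{8\kappa}\Big)N_j,\qquad k=O(\kappa\log n).\tag{4}$$
The *tolerance* of group $j$ is $\tau_j=n_j^{-1/p}$, which is nondecreasing in $j$. We write $\tau_x$ for the tolerance of the group of $x$.

**Lemma 2.** *In time $nd\,Q^{O(1)}$ one can compute a partition of $X$ into groups $G_j$ of size $n_j$, bounds $\Delta_j\ge\operatorname{diam}G_j$, an ultrametric $U_0$ on $X$ and a number $\lambda$ such that, with high probability:*

- *(G1) $\Gamma:=\sum_jn_j^2\Delta_j^p=O(\kappa^{p+2})\,\mathrm{OPT}$;*
- *(G2) $\Delta_j\le\lambda\tau_j^2$ for all $j$, and $|D(x,y)-U_0(x,y)|\le\lambda\tau_x\tau_y$ for all $x,y$;*
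- *(G3) $\lambda^p\le Q^{O(1)}\,\mathrm{OPT}$.*

Algorithm 1 grows an ultrametric on centers $c_1,c_2,\dots$. In iteration $j$, the *misfit* of a placed point $\alpha$ is the maximum of $e(\alpha,c_i)/(\tau_j\tau_i)$ over the current centers. For a fixed base it is piecewise linear in the height, so it can be minimized in time $d\,k^{O(1)}$.

> **Algorithm 1** Grouping
>
> Set $R=X$. For $j=1,\dots,k$:
>
> 1. For each of $O(\kappa\log n)$ random points of $R$, find its $\lceil N_j/(4\kappa)\rceil$ nearest points in $R$, itself included. Let $A_j$ be such a set of least radius, and let $\Delta_j$ be twice that radius.
> 2. Pick $c_j\in A_j$ uniformly. Add it to the tree of centers at a position of least misfit.
> 3. Give every other point of $A_j$ a position of least misfit over $c_1,\dots,c_j$.
> 4. Let $G_j$ consist of $c_j$ and the $n_j-1$ other points of $A_j$ of least misfit. Remove $G_j$ from $R$.
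>
> Let $U_0$ be the ultrametric given by the positions. Let $\lambda$ be twice the largest misfit of a selected point, plus $2\max_j\Delta_j/\tau_j^2$.

Property (G2) always holds: for $x\in G_i$ and $y\in G_j$ with $j\le i$, apply (3) with $z=c_j$.

**Claim 1.** *(G1) holds with high probability.*

*Proof.* Let $\rho_j$ be the $\lceil N_j^2/(2\kappa)\rceil$-th largest of the $n^2$ errors of $U^*$. Fix $r>\kappa\rho_j$. In iteration $j$, join two points of $R$ if their distance is at least $r$ and their error is below $r/\kappa$. This graph has no clique of size $\kappa+1$. By Turán's theorem, at least $N_j^2/\kappa$ ordered pairs, counting the diagonal, are not joined. Fewer than $N_j^2/(2\kappa)$ pairs have error at least $r/\kappa$.

Letting $r$ decrease to $\kappa\rho_j$, we find at least $N_j^2/(2\kappa)$ pairs at distance at most $\kappa\rho_j$. Hence a fraction at least $1/(4\kappa)$ of the points of $R$ have $N_j/(4\kappa)$ or more points within that distance. Step 1 samples one of them with high probability, and then $\Delta_j\le2\kappa\rho_j$.

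Let $\#(t)$ count the pairs whose error has $p$-th power above $t$. If $\rho_j^p>t$, then $N_j^2\le2\kappa\,\#(t)$. By (4), these values $N_j^2$ sum to at most $16\kappa^2\#(t)$. Integrating over $t$ gives $\sum_jN_j^2\rho_j^p\le16\kappa^2\,\mathrm{OPT}$. □

**Claim 2.** *With probability at least $1/2$, every selected point has misfit at most $(2k+1)\theta$, where $\theta^p=16k^3\,\mathrm{OPT}$.*

*Proof.* By Markov's inequality, each center satisfies
$$\sum_{y\in X}|D-U^*|(c_i,y)^p\le4k\,\mathrm{OPT}/n_i$$
except with probability $1/(4k)$. In iteration $j$, call $x\in A_j$ *typical* if $|D-U^*|(x,c_i)\le\theta\tau_j\tau_i$ for all current centers. If these centers satisfy the bound above, the average over $x\in A_j$ of $\sum_in_jn_i|D-U^*|(x,c_i)^p$ is at most $4k^2\,\mathrm{OPT}$. So at most a fraction $1/(4k)$ of $A_j$ is not typical. With probability at least $1/2$, therefore, each $c_j$ is typical when it is picked, and at least $\lceil|A_j|/2\rceil=n_j$ points are typical in each Step 3.

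We show by induction that, once $c_j$ is added, $|U_0-U^*|(c_l,c_i)\le2j\theta\tau_l\tau_i$ for all current centers. Let $c_l$ be the earlier center that is $U^*$-nearest to $c_j$. By (1), the induction hypothesis and $\tau_l\le\tau_j$, the position $(c_l,U^*(c_j,c_l))$ has misfit at most $(2j-1)\theta$. The chosen position is no worse, and $c_j$ is typical, so the induction goes through. The same argument gives every typical point in Step 3 a misfit of at most $(2j+1)\theta$. □

We run Algorithm 1 $O(\log n)$ times and keep the run with the least $\lambda$. Since $(\Delta_j/\tau_j^2)^p\le\Gamma$, Lemma 2 follows from Claims 1 and 2.

We assume (G1)–(G3) from now on. By (G2), we have $\mathrm{OPT}\le\operatorname{cost}_X(U_0)\le k^2\lambda^p$ and $\Gamma\le k\lambda^p$. If $\lambda=0$, then $U_0$ is exact and our results are trivial, so let $\lambda>0$.

## 4. Rewriting a solution with few witnesses

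In this section $S$ is any weighted multiset whose part $S_j\subseteq G_j$ has total weight $n_j$ for each $j$. Let $U$ be an ultrametric on $S$ of cost $C$, and put $W=C+\Gamma+\mathrm{OPT}$. Positions are over $(S,U)$. For a sufficiently small constant $c>0$, set
$$\gamma=\frac{c\,\varepsilon}{\kappa^{p+2}},\qquad\delta=\frac{\gamma^3}{\kappa^2},\qquad L=\Big\lceil\frac\kappa{\gamma^2}\Big\rceil,\qquad B=\Big\lceil8\kappa\ln\frac{8\kappa}{\delta^p}\Big\rceil .$$
By (4), $N_{j+B}\le\delta^pn_j$.

Choose an *anchor* $z_j\in S_j$ for each $j$. The anchors are *good* if
$$\sum_{j\le i}n_j\sum_{x\in S_i}w_x|D-U|(x,z_j)^p+\sum_{j<i}n_in_j|D-U|(z_i,z_j)^p\le4C.\tag{5}$$
If they are drawn independently in proportion to $w$, each of the two sums has expectation at most $C$. So they are good with probability at least $1/2$. We assume that they are.

A *placement* is a finitely supported measure on placed points that gives mass $n_j$ to group $j$. For $\alpha$ in group $i$ and placements $\mu,\nu$, define
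$$e_j(\alpha)=e(\alpha,z_j),\qquad u(\alpha)=\sum_{j\le i}n_je_j(\alpha)^p,\qquad F(\mu,\nu)=\iint e(\alpha,\beta)^p\,d\mu(\alpha)\,d\nu(\beta).$$
For any function $g$ on placed points, $g(\mu)$ denotes $\int g\,d\mu$.

### 4.1. Landmarks

Give each $y\in S_j$ the mass $w_yU(y,z_j)^p$, and let $V_j$ be the total. Call a $U$-ball of $S_j$ *heavy* if its mass exceeds $\delta^pV_j/\kappa$. The minimal heavy balls are disjoint. Let $T_j$ consist of $z_j$ and one point from each of them. Then $|T_j|\le\kappa/\delta^p+1$, and $T_j$ meets every heavy ball.

The points of $T=\bigcup_jT_j$ are the *landmarks*. Points of group $i$ will only use bases in
$$T^{(i)}=\{z_1,\dots,z_i\}\cup\bigcup_{i-B\le j\le i}T_j .$$
Place each $x\in S_i$ at $(t_x,h_x)$, where $t_x$ is $U$-nearest to $x$ in $T^{(i)}$ and $h_x=U(x,t_x)$. For a landmark take $t_x=x$. With the weights $w$, this defines a placement $\mu^0$.

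**Lemma 3.** *We have $u(\mu^0)\le4C$ and $F(\mu^0,\mu^0)\le C+O(\delta)W$.*

*Proof.* By (1), the distances from $x\in S_i$ to $z_1,\dots,z_i$ are unchanged. So (5) gives the first bound, and also $\sum_jn_jV_j=O(W)$.

Let $x\in S_i$ and $y\in S_j$ with $j\le i$, possibly $x=y$. Their positions are at $H$-distance $\max(U(x,y),h_x,h_y)$. Both points may use $z_j$, so this exceeds $U(x,y)$ by at most $U(y,z_j)$.

If $j\ge i-B$, both may use all of $T_j$. A positive excess then means that $U(x,y)<\max(U(x,t),U(y,t))$ for every $t\in T_j$, and hence that $U(x,y)<\min_{t\in T_j}U(x,t)$. For fixed $x$, such points $y$ lie in a ball of $S_j$ that misses $T_j$ and so is not heavy. The weighted sum of the $p$-th powers of all excesses is therefore at most
$$2\sum_j\big(N_j\delta^p/\kappa+N_{j+B}\big)V_j=O(\delta^p)W.$$
Inequality (2) finishes the proof. □

### 4.2. Scores

Fix a placement $\mu$. The cost of a placed point $\alpha$ against $\mu$ is $f(\alpha)=\sum_jf_j(\alpha)$, where $f_j(\alpha)=\int_{G_j}e(\alpha,\beta)^p\,d\mu(\beta)$. We estimate it by sampling.

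For a pair of groups $(i,j)$, write $g=\min(i,j)$ and
$$\psi_g(\beta)=(e_g(\beta)+2\Delta_g)^p,\qquad\Psi_{ij}=\int_{G_j}\psi_g\,d\mu .$$
For each pair with $|i-j|\le B$, draw $M$ independent *witnesses* $\beta$ from group $j$, with density
$$q=\tfrac12\big(1+n_j\psi_g/\Psi_{ij}\big)$$
relative to $\mu/n_j$. If $\Psi_{ij}=0$, take $q=1$. Give each witness the weight $\omega_\beta=n_j/(Mq(\beta))$, with $1/q(\beta)$ rounded down to a power of $1+\delta$. The *score* of $\alpha$ in group $i$ is
$$\sigma(\alpha)=\gamma u(\alpha)+\sum_{j<i-B}n_je_j(\alpha)^p+\sum_{\beta}\omega_\beta\,e(\alpha,\beta)^p,$$
where the last sum is over the witnesses of all pairs $(i,j)$. The terms coming from any one group $j$ have total weight at most $3n_j$.

**Lemma 4.** *Let $\mathcal P$ be a finite set of placed points, and let $M=\Theta(\delta^{-2}\log(k|\mathcal P|/\zeta))$. There are numbers $o_i$ and $v_i\ge0$ with $\sum_in_iv_i\le u(\mu)+\Gamma$ such that, with probability at least $1-\zeta$, every $\alpha\in\mathcal P$ in group $i$ satisfies*
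$$|\sigma(\alpha)+o_i-f(\alpha)-\gamma u(\alpha)|\le O(\kappa\delta)\,(u(\alpha)+v_i),\tag{6}$$
$$\gamma u(\alpha)\le\sigma(\alpha)\le O(\kappa)\,(u(\alpha)+v_i).\tag{7}$$
*Moreover, $F(\mu,\mu)\le O(\kappa)(u(\mu)+\Gamma)$.*

*Proof.* Let $\alpha$ be in group $i$ and $\beta$ in group $j$. One of them is in the group of $z_g$, so (3) gives
$$e(\alpha,\beta)^p\le2^{p-1}\big(e_g(\alpha)^p+\psi_g(\beta)\big).\tag{8}$$
Separating the cases $j\le i$ and $j>i$ and using (4), we get
$$\sum_jn_je_g(\alpha)^p\le9\kappa\,u(\alpha),\qquad\sum_jn_j\Psi_{jj}=O(u(\mu)+\Gamma),$$
$$\sum_{i,j}n_i\Psi_{ij}\le\sum_jN_j\Psi_{jj}+O\Big(u(\mu)+\sum_in_iN_i\Delta_i^p\Big)=O(\kappa)(u(\mu)+\Gamma).$$
Integrating (8) now proves the bound on $F(\mu,\mu)$. Let $v_i$ be a small constant times
$$\frac1\kappa\Big(n_i\Delta_i^p+\sum_j\Psi_{ij}+\delta^{-p}\sum_{j<i-B}\Psi_{jj}\Big).$$
Since $N_{j+B}\le\delta^pn_j$, we have $\sum_in_iv_i\le u(\mu)+\Gamma$. We estimate $f_j(\alpha)$ in three cases.

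*Case $|i-j|\le B$.* By (8), the variable $n_je(\alpha,\beta)^p/q(\beta)$ lies between $0$ and $2^p(n_je_g(\alpha)^p+\Psi_{ij})$. This already gives (7). Its mean is $f_j(\alpha)$. By Hoeffding's inequality and a union bound, the witnesses estimate $f_j(\alpha)$ within $O(\delta)(n_je_g(\alpha)^p+\Psi_{ij})$, including the rounding of the weights.

*Case $j<i-B$.* By (3) and (2),
$$|f_j(\alpha)-n_je_j(\alpha)^p|\le\delta n_je_j(\alpha)^p+O(\delta^{1-p})\Psi_{jj}.$$

*Case $j>i+B$.* Exchanging $\alpha$ and $\beta$ in (3) gives
$$\Big|f_j(\alpha)-\int_{G_j}e_i(\beta)^p\,d\mu(\beta)\Big|\le\delta\Psi_{ij}+O(\delta^{1-p})\,n_j\psi_i(\alpha).$$
The integrals do not depend on $\alpha$, and we let $o_i$ be their sum. The last terms sum to at most $O(\delta)\,n_i\psi_i(\alpha)=O(\delta)(u(\alpha)+n_i\Delta_i^p)$.

Adding the three cases proves (6). □

### 4.3. The rewriting procedure

We keep $L$ copies of $\mu^0$ and replace them one at a time. Fix a finite set $\mathcal P$ of *allowed* placed points that contains the support of $\mu^0$.

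> **Algorithm 2** Rewrite
>
> Set $\mu_1=\dots=\mu_L=\mu^0$. For $\ell=1,\dots,L$:
>
> 1. Let $\mu$ be the average of the $\mu_{\ell'}$ with $\ell'\ne\ell$, and sample a score $\sigma$ for $\mu$.
> 2. Replace $\mu_\ell$ by a placement $\nu$ supported on $\mathcal P$.
>
> Return the average $\bar\mu$ of $\mu_1,\dots,\mu_L$.

Sections 5 and 6 choose $\nu$ in different ways. A round is *acceptable* if (6) and (7) hold on $\mathcal P$ and
$$\sigma(\nu)\le\sigma(\mu^0)+\gamma\,\mathrm{OPT}.\tag{9}$$

**Lemma 5.** *If all rounds before a given one are acceptable, then $u(\mu)\le2W/\gamma$ in that round. If all rounds are acceptable, then $F(\bar\mu,\bar\mu)\le(1+\varepsilon)C+\varepsilon\,\mathrm{OPT}$.*

*Proof.* Consider the potential
$$\Phi=\frac1{L(L-1)}\sum_{\ell\ne\ell'}F(\mu_\ell,\mu_{\ell'})+\frac{2\gamma}L\sum_\ell u(\mu_\ell).$$
By Lemma 3, it starts at no more than $C+O(\gamma)W$. Suppose that $\Phi\le2W$ at the start of a round. Then $u(\mu)\le2W/\gamma$. If the round is acceptable, (7) and (9) give $\sigma(\mu^0)=O(\kappa W/\gamma)$ and $u(\nu)=O(\kappa W/\gamma^2)$.

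The round changes $\Phi$ by $2/L$ times $(f+\gamma u)(\nu)-(f+\gamma u)(\mu^0)$. We apply (6) to both terms. The offsets $o_i$ cancel, because both placements give mass $n_i$ to group $i$. So the difference is at most
$$\gamma\,\mathrm{OPT}+O(\kappa\delta)\big(u(\nu)+u(\mu^0)+u(\mu)+\Gamma\big)=O(\gamma)W.$$
By induction, $\Phi\le C+O(\gamma)W\le2W$ throughout. At the end, the last part of Lemma 4 gives
$$F(\bar\mu,\bar\mu)\le\Phi+\frac1{L^2}\sum_\ell F(\mu_\ell,\mu_\ell)\le\Phi+O\Big(\frac{\kappa W}{L\gamma}\Big)\le C+O(\gamma)W.$$
We conclude by (G1) and the choice of $\gamma$. □

In both applications, each final $\mu_\ell$ gives one position to every point of the same weighted set. To *round* $\bar\mu$, each point independently picks a uniform index $\ell$ and takes its position in $\mu_\ell$. The resulting ultrametric has expected cost at most $F(\bar\mu,\bar\mu)$. With probability at least $\varepsilon/2$, its cost is at most $(1+\varepsilon)F(\bar\mu,\bar\mu)$.

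## 5. A coreset for the $\ell_p$ error

The coreset is defined as follows. For each $j$, let $S_j$ consist of $s$ independent uniform points of $G_j$, each of weight $n_j/s$. Here $s$ is a sufficiently large constant power of $Q$, rounded up. Put $m=|S|=ks$. Looking at a single pair shows that
$$\operatorname{cost}_S(U)\le2k^2\lambda^p\quad\Longrightarrow\quad|D-U|(x,y)\le m^2\lambda\tau_x\tau_y\ \text{ for all }x,y\in S.\tag{10}$$

We will need to ignore small perturbations. Call a change in the error of a term indexed by groups $(i,j)$ *negligible* if it is at most $\xi\lambda\tau_i\tau_j$, where $\xi=m^{-O(1)}$ is given by the next claim.

**Claim 3.** *There is $\xi=m^{-O(1)}$ with the following property. Consider a weighted sum of $p$-th powers of errors, of value $O(\kappa k^2\lambda^p/\gamma)$, in which the terms of each pair $(i,j)$ have total weight at most $3n_in_j$. Negligible changes to all of its terms alter it by at most $\gamma\,\mathrm{OPT}/2$.*

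*Proof.* By Minkowski's inequality, the $p$-th root of the sum changes by at most $3k^2\xi\lambda$. So the sum changes by at most $\xi Q^{O(1)}\lambda^p$. Now use (G3) and $m\ge Q$. □

### 5.1. Lifting a solution

We now prove Theorem 2. Put $\eta=\xi\lambda/n^2$. A point $x\in G_i$ is allowed every position whose base is in $T^{(i)}$ and whose height is a multiple of $\eta$ in $[0,2m^2\lambda]$.

> **Algorithm 3** Lift($U$)
>
> 1. If $\operatorname{cost}_S(U)\ge k^2\lambda^p$, return $U_0$.
> 2. Round $U$ down to multiples of $\eta$. Draw anchors until they are good, and compute the landmarks.
> 3. Run Algorithm 2 with $\zeta=(nm)^{-O(1)}$. In each round, $\nu$ puts every $x\in X$, with unit mass, at an allowed position of least score.
> 4. Round $\bar\mu$ independently $O(\log n/\varepsilon)$ times, and return the outcome of least estimated cost.

Step 1 is correct because $\operatorname{cost}_X(U_0)\le k^2\lambda^p$. The change in Step 2 is negligible, so afterwards $C\le2k^2\lambda^p$ and $W=O(k^2\lambda^p)$. By (10) and (G2), $h_x\le U(x,z_i)\le2m^2\lambda$ for $x\in S_i$, so the positions of $\mu^0$ are allowed.

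Consider a round in which (6) and (7) hold, and suppose that all earlier rounds were acceptable. Let $\varphi(x)$ be the least score of $x$ at an allowed position.

**Claim 4.** *There is $K=Q^{O(1)}$, independent of $s$, such that $\varphi(x)\le K\lambda^p/n_i$ for all $x\in G_i$.*

*Proof.* Let $z_l$ be $U_0$-nearest to $x$ among $z_1,\dots,z_i$. Place $x$ at base $z_l$ and height $U_0(x,z_l)$, rounded down to a multiple of $\eta$. This is allowed, since $U_0(x,z_l)\le U_0(x,z_i)\le2\lambda$. Call the placed point $\alpha$. For $j\le i$, identity (1) gives
$$e_j(\alpha)\le|D-U_0|(x,z_j)+\eta+|U_0-U|(z_l,z_j)\le\big(3\lambda+(4C)^{1/p}\big)\tau_i\tau_j,$$
where we used (G2), (5) and $\tau_l\le\tau_i$. Hence $u(\alpha)\le Q^{O(1)}\lambda^p/n_i$. By Lemma 5, $v_i\le(u(\mu)+\Gamma)/n_i$ obeys a bound of the same form. Now apply (7). □

**Claim 5.** *With high probability over $S$, inequality (9) holds in every such round, for every input $U$.*

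*Proof.* The function $\varphi$ is determined by the lists of landmarks and anchors, viewed as points of $X$, by the values of $U$ on them, and by the witnesses with their positions and weights. These are $Q^{O(1)}\log m$ items. Each ranges over a set of size $(nm)^{O(1)}$ that does not depend on $S$. For the values of $U$ this follows from (10). For the weights it follows from $1/2\le q\le L\max(n,s)$.

Thus $\varphi$ belongs to a family of $\exp(Q^{O(1)}\log^2m)$ functions that is fixed before $S$ is drawn. Truncate each of them at $K\lambda^p/n_i$ on $G_i$. By Claim 4, this does not affect $\varphi$. Hoeffding's inequality and a union bound give, for all truncated functions and all $i$,
$$\sum_{x\in G_i}\varphi(x)-\sum_{x\in S_i}w_x\varphi(x)\le K\lambda^p\cdot\frac{Q^{O(1)}\log m}{\sqrt s}\le\frac{\gamma\,\mathrm{OPT}}k,$$
using (G3) and the choice of $s$. Finally, $\sigma(\nu)=\sum_{x\in X}\varphi(x)$ and $\sum_{x\in S}w_x\varphi(x)\le\sigma(\mu^0)$. □

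By induction, all rounds are acceptable with high probability, so Lemma 5 applies. By (7) and Claim 4, every placed point of group $i$ in $\bar\mu$ has $u(\alpha)\le K\lambda^p/(\gamma n_i)$. With (8) and (G2), this shows that every outcome $U'$ of the rounding satisfies
$$|D-U'|(x,y)\le Q^{O(1)}\lambda\tau_x\tau_y\qquad(x,y\in X),\tag{11}$$
with an exponent independent of $s$. By Hoeffding's inequality, sampling $Q^{O(1)}$ pairs from each pair of groups estimates $\operatorname{cost}_X(U')$ within $\varepsilon\,\mathrm{OPT}$. This implements Step 4.

The output has cost at most $(1+O(\varepsilon))\operatorname{cost}_S(U)+O(\varepsilon)\mathrm{OPT}$. That cost is also at least $\mathrm{OPT}$, so the last term can be absorbed. This proves the guarantee of item 2.

For the running time, fix a point and a base. The score is piecewise convex in the height, with $Q^{O(1)}$ pieces, and binary search minimizes each piece over the allowed heights. The densities $q$ only require distances to anchors. The total time is $nd\,Q^{O(1)}$.

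**Claim 6.** *With high probability, $\mathrm{OPT}(S)\le(1+O(\varepsilon))\,\mathrm{OPT}$.*

*Proof.* For the analysis only, run Algorithm 3 on $(X,U^*)$ in place of $(S,U)$, with the same parameters. All errors are at most $m^2\lambda$, so the positions of $\mu^0$ are still allowed. Inequality (9) is now automatic, since $\nu$ and $\mu^0$ place the same points. Hence some fixed ultrametric $U'$ on $X$ satisfies (11) and has cost at most $(1+O(\varepsilon))\mathrm{OPT}$.

The expectation of $\operatorname{cost}_S(U')$ is at most $\operatorname{cost}_X(U')$. By (11), changing one of the $ks$ samples changes it by at most $Q^{O(1)}\lambda^p/s$. McDiarmid's inequality bounds the deviation by $Q^{O(1)}\lambda^p/\sqrt s\le\varepsilon\,\mathrm{OPT}$. □

Theorem 2 follows from Lemma 2, the analysis of Algorithm 3, and Claim 6.

### 5.2. A constant factor in high dimension

The first statement of Corollary 1 is immediate from Theorem 2. Under the assumptions of the second, $\kappa=n^{o(1)}$. It remains to run the constant-factor algorithm of Cohen-Addad et al. (2021b) on $S$.

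Replace each point of $S_j$ by $n_j$ identical twins. Their algorithm has four steps:

1. Compute any constant-factor correlation clustering for each distance threshold.
2. Solve a linear program defined by these clusterings.
3. Clean each cluster, using the numbers of points in balls of the LP distance.
4. Build a hierarchy from the cleaned clusters by unions and differences.

In Step 1 use the pivot algorithm (Ailon et al., 2008), which never separates twins. In Step 2, copying the variables of a random twin to all the others preserves feasibility and does not increase the expected value. So some optimum puts twins at LP distance zero, and it is the optimum of a weighted program on $m$ points. Steps 3 and 4 then treat twins alike. The whole execution can thus be simulated with multiplicities in time $m^{O(1)}$, which proves Corollary 1.

## 6. A $(1+\varepsilon)$-approximation algorithm

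It remains to solve the coreset. We prove the following lemma.

**Lemma 6.** *With high probability, an ultrametric on $S$ of cost at most $(1+O(\varepsilon))\mathrm{OPT}(S)+O(\varepsilon)\mathrm{OPT}$ can be found in time $\exp((\kappa/\varepsilon)^{O(1)}\log^4m)$, given the distances within $S$.*

For each pair $x,y\in S$, take the nonnegative multiples of $\xi\lambda\tau_x\tau_y$ that lie within $2m^2\lambda\tau_x\tau_y$ of $D(x,y)$. Let $\mathcal V$ be the set of all these values. It contains $0$ and has size $m^{O(1)}$.

An optimal ultrametric on $S$ has cost at most $\operatorname{cost}_S(U_0)\le k^2\lambda^p$. By (10), rounding it down to $\mathcal V$ is a negligible change. Let $U$ be the rounded ultrametric, to which (10) still applies. The algorithm does not know $U$.

By (4), we can choose $B'=O(\kappa\log m)$ with $B'\ge2B$ such that
$$\tau_j\le\xi\tau_i/m^3\qquad\text{whenever }j<i-B'.\tag{12}$$

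A *code* $\chi$ is a spanning tree of $S$, rooted in $S_1$, with a height from $\mathcal V$ on each edge. The parent of each point must lie in the same group or an earlier one. The code defines an ultrametric: $U_\chi(x,y)$ is the largest height on the path from $x$ to $y$. The *$i$-th part* of a code lists the parents and heights of the points of $S_i$. Since a cycle would stay within one group, validity can be checked part by part.

### 6.1. Listing the candidates

**Claim 7.** *In time $\exp((\kappa/\varepsilon)^{O(1)}\log^3m)$ one can build lists $\mathcal F_1,\dots,\mathcal F_k$ of valid parts such that, with probability at least $\varepsilon/4$, some code in $\prod_i\mathcal F_i$ has cost at most $(1+O(\varepsilon))\mathrm{OPT}(S)+O(\varepsilon)\mathrm{OPT}$.*

*Proof.* The algorithm draws the anchors, and a uniform index $\ell(x)\le L$ for each $x\in S$. With probability at least $1/2$, the anchors are good for $U$. We describe an execution of Algorithm 2 on $U$, independent of the indices, whose outcome can be guessed separately for each group.

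A point of $S_i$ is allowed the positions in $T^{(i)}\times\mathcal V$, except that a landmark $t$ must stay at $(t,0)$. These include the positions of $\mu^0$. As $|\mathcal P|=m^{O(1)}$, Lemma 4 with $\zeta=1/2$ shows that in each round there exist witnesses with $M=O(\delta^{-2}\log m)$ for which (6) and (7) hold. We use such witnesses.

Fix a group $i$. Call the anchors $z_j$ with $j<i-B'$ *remote*, and call the landmarks of groups $i-B',\dots,i+B$ *local*. A term of the score that comes from group $j$ involves one value $U(t,t')$. Here $t$ is the base being tried, and $t'$ lies in group $j$ or earlier. Since $B'\ge2B$, each of $t,t'$ is local or remote.

Suppose that one of them is remote. For a local or remote point $t$, let $\bar t$ be its $U$-nearest remote anchor, with $\bar t=t$ if $t$ is remote. By (1),
$$U(t,t')=\max\big(U(t,\bar t),\,U(t',\bar t'),\,U(\bar t,\bar t')\big).$$
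Replace the last entry by $D(\bar t,\bar t')$. By (10) and (12), the change is at most $m^2\lambda\tau_{\bar t}\tau_{\bar t'}\le\xi\lambda\tau_i\tau_j$, which is negligible.

Call the modified score $\tilde\sigma$. Let $\nu$ put each point of $S$, with its weight, at the first allowed position that minimizes $\tilde\sigma$. We have $\sigma(\mu^0)=O(\kappa W/\gamma)$ and $W=O(k^2\lambda^p)$, so Claim 3 gives
$$\sigma(\nu)\le\tilde\sigma(\nu)+\tfrac\gamma2\mathrm{OPT}\le\tilde\sigma(\mu^0)+\tfrac\gamma2\mathrm{OPT}\le\sigma(\mu^0)+\gamma\,\mathrm{OPT}.$$
Every round is therefore acceptable. By Lemma 5, rounding with the indices $\ell(x)$ achieves the stated cost with probability at least $\varepsilon/2$.

This solution is given by a code. Order the landmarks by group, and attach each to a $U$-nearest earlier landmark, with their $U$-distance as height. By (1), this reproduces $U$ on $T$. Attach every other point to the base of its position, at the height of that position.

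Given the anchors and the indices, the $i$-th part of this code is determined by:

- the local landmarks, and the values of $U$ among them;
- the point $\bar t$ and the value $U(t,\bar t)$ for each local landmark $t$, if there are remote anchors;
- the witnesses used by group $i$ in each round, with their positions and weights;
- the parents and heights of the points of $T_i$.

These are $(\kappa/\varepsilon)^{O(1)}\log^2m$ items, each with $m^{O(1)}$ possible values. We try them all, and put the resulting valid parts in $\mathcal F_i$. □

### 6.2. Combining the candidates

**Claim 8.** *Suppose that the best code in $\prod_i\mathcal F_i$ has cost at most $4k^2\lambda^p$. Then a code whose cost exceeds it by at most $\gamma\,\mathrm{OPT}$ can be found in time $m^{O(1)}\max_i|\mathcal F_i|^{2B'}$.*

*Proof.* Split the groups into consecutive blocks of $B'$. Consider a pair $\{x,y\}$ with $x$ in block $b$ and $y$ in block $b$ or earlier. From each of the two points, follow parents until reaching the root or a point outside blocks $b-1$ and $b$. Let $x',y'$ be the ends of these two chains.

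If the chains meet, they determine $U_\chi(x,y)$, and we let $\tilde U_\chi(x,y)$ be that value. Otherwise $x'$ and $y'$ both lie before block $b-1$, and $U_\chi(x,y)=\max(h,U_\chi(x',y'))$, where $h$ is the largest height on the chains. In that case set $\tilde U_\chi(x,y)=\max(h,D(x',y'))$.

The *surrogate cost* of $\chi$ is its cost computed with $\tilde U_\chi$. It is a sum of terms that each depend on two consecutive blocks. Dynamic programming over the blocks minimizes it within the stated time.

Suppose that either the true cost or the surrogate cost of $\chi$ is at most $8k^2\lambda^p$. We show by induction on $b$ that
$$|\tilde U_\chi-U_\chi|(x,y)\le\xi\lambda\tau_x\tau_y\qquad\text{and}\qquad|D-U_\chi|(x,y)\le m^3\lambda\tau_x\tau_y .$$
If the chains meet, the first difference is zero. Otherwise it is at most $|D-U_\chi|(x',y')\le m^3\lambda\tau_{x'}\tau_{y'}$ by induction, and the first bound follows from (12) and $\tau_{y'}\le\tau_y$. As in (10), one of $U_\chi(x,y)$ and $\tilde U_\chi(x,y)$ is within $4m^2\lambda\tau_x\tau_y$ of $D(x,y)$. This gives the second bound.

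By Claim 3, the two costs of such a code differ by at most $\gamma\,\mathrm{OPT}/2$. We apply this first to the best code, and then to the minimizer of the surrogate cost. □

Both $\mathrm{OPT}(S)$ and $\mathrm{OPT}$ are at most $k^2\lambda^p$, so the code of Claim 7 meets the hypothesis of Claim 8. Lemma 6 follows by repeating both steps $O(\log n/\varepsilon)$ times and keeping the code of least true cost.

*Proof of Theorem 1.* Build the coreset, solve it by Lemma 6, and lift the solution by Algorithm 3. By Theorem 2, the result is a $(1+O(\varepsilon))$-approximation. Since $\log m=O(\log(\kappa/\varepsilon)+\log\log n)$, the time in Lemma 6 is at most $\exp\big(P\cdot(1+\log\log n)^4\big)$ for some $P=(\kappa/\varepsilon)^{O(1)}$. This is at most
$$\exp(P^2)+\exp\big((1+\log\log n)^8\big)=2^{(\kappa/\varepsilon)^{O(1)}}+O(n).$$
All other steps take time $nd\,Q^{O(1)}$. □
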